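# Boxes versus Vectors: Temperature and the Capacity of Geometric Embeddings for Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings of directed graphs outperform vector embeddings in low dimensions, but their measured advantage fades as the dimension grows. We determine when this can be a limit of capacity. Suppose vectors represent a graph in dimension $r$. We prove that boxes with learned temperatures represent it in dimension $r+1$, for every directed graph. Boxes with global temperatures need at most $r+2$ dimensions if the graph is acyclic or symmetric. Without smoothing, no such bound holds: we give explicit symmetric graphs on $n$ nodes with $r\le5$ that require hard boxes of dimension $n^{\Omega(1)}$, whatever the threshold or precision. On DAGs of depth $D$, hard boxes need only $r+\lceil\log_2D\rceil+3$ dimensions, and the dependence on $D$ is optimal up to a factor $O(\log\log D)$, even for transitively closed graphs. Smoothing was introduced to make boxes trainable. These results show that it can also reduce the required dimension from polynomial to constant.

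## 1 Introduction

Region-based embeddings model an edge $(i,j)$ by the extent to which the region of $i$ contains the region of $j$. Boratko et al. [5] compared these models with vectors on many families of graphs. They asked whether some geometric model can keep up with vectors as the dimension increases, and what region-based models can represent in principle.

For the first question, they proposed T-Box, a box model with learned temperatures, and supported it with experiments. For the second, they proved that boxes represent every DAG with $n$ nodes and maximum degree $\Delta$ in dimension $O(\Delta\log n)$. That theorem concerns the zero-temperature limit. It does not compare boxes with vectors on a given graph, and it leaves open *whether smoothing adds capacity or only helps optimization*.

We make this comparison for every graph. The table shows the box dimension needed for a graph of vector dimension $r$.

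| Model | DAGs of depth $D$ | Symmetric graphs | All directed graphs |
|---|---|---|---|
| Hard boxes | $\le r+\lceil\log_2D\rceil+3$; can be $\Omega(\frac{\log D}{\log\log D})$ with $r\le6$ | can be $\Omega(n^{1/36})$ with $r\le5$ | can be infinite [17, 18] |
| Global temperatures | $\le r+2$ | $\le r+2$ | can be infinite [18] |
| Learned temperatures | $\le r+1$ | $\le r+1$ | $\le r+1$ |

The results fall into two groups.

**Smoothed Boxes (§3).**

- T-Box reproduces any bilinear score with one extra dimension (Theorem 1).
- On acyclic and symmetric graphs, global temperatures suffice, with four more parameters per node than vectors use (Theorem 2).

**Hard Boxes (§4).**

- On DAGs, hard boxes match vectors up to an additive logarithm of the depth (Theorem 3).
- This logarithm is nearly necessary, and on symmetric graphs the loss is polynomial in $n$ (Theorem 4).
- Vectors cannot simulate any of the three box models with polynomial overhead (Proposition 5, a consequence of [6]).

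## 2 Background: Vector and Box Models

Graphs $G=(V,E)$ are finite, simple and directed. A graph is *symmetric* if the reverse of each edge is an edge. The *depth* of a DAG is the number of nodes on a longest path. An energy $\mathcal E$ *represents* $G$ if there is a real threshold $\tau$ such that, for all $i\ne j$,
$$(i,j)\in E\iff\mathcal E(i,j)\le\tau .$$

### 2.1 Vectors

The *vector dimension* $r(G)$ is the least $r$ for which there are $u_i,v_i\in\mathbb R^r$ with $u_i\cdot v_j>0$ on edges and $u_i\cdot v_j<0$ on all other pairs $i\ne j$. This is the sign-rank of the adjacency matrix with the diagonal left free. It corresponds to the Sim model of [5], which has $2r$ parameters per node. A nonzero threshold can be absorbed into one more coordinate. The Bilinear and Complex scores of [5] also have the form $u_i\cdot v_j$.

### 2.2 Hard Boxes

In each coordinate $k\le d$, node $i$ has an interval $I_{ik}$ of positive length. Following Vilnis et al. [17], the energy is the negative logarithm of a ratio of volumes:
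$$\mathcal E(i,j)=\sum_{k=1}^de_k(i,j),\qquad e_k(i,j)=\log\frac{|I_{jk}|}{|I_{ik}\cap I_{jk}|}\in[0,\infty].$$
Probabilistic order embeddings [11] are the special case in which every left endpoint is $0$.

### 2.3 Smoothed Boxes

Consider one coordinate, with intervals $[x_i^-,x_i^+]$ of lengths $\ell_i>0$. For an intersection temperature $t>0$ and a volume temperature $\nu>0$, put
$$s(i,j)=-t\log\big(e^{-x_i^+/t}+e^{-x_j^+/t}\big)-t\log\big(e^{x_i^-/t}+e^{x_j^-/t}\big),$$
$$e(i,j)=g(\ell_j/\nu)-g(s(i,j)/\nu),\qquad g(x)=\log\log(1+e^x).$$
The energy is again the sum over coordinates.

In *G-Box*, the Gumbel box model [7] in the form used in [5, 18], $t$ and $\nu$ are two global hyperparameters. In *T-Box* [5], each node has its own $t_i$ and $\nu_i$ in each coordinate, and a pair uses $t=(t_i+t_j)/2$ and $\nu=(\nu_i+\nu_j)/2$. (The first average is printed in [5] with $t_V(j)$ in place of $t_I(j)$, which we read as a misprint.)

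Write $d_{\rm Hard},d_{\rm G},d_{\rm T}$ for the least dimension in which each model represents $G$. Letting the temperatures tend to zero gives $d_{\rm T}\le d_{\rm G}\le d_{\rm Hard}$.

## 3 Learned Temperatures Simulate Vectors

**Theorem 1.** *Let $u,v:V\to\mathbb R^r$ and $\delta>0$. There are a T-Box embedding in dimension $r+1$ and constants $\tau,\kappa>0$ such that*
$$\big|\mathcal E(i,j)-(\tau-\kappa\,u_i\cdot v_j)\big|\le\kappa\delta\qquad\text{for all }i,j.$$
*In particular, $d_{\rm T}(G)\le r(G)+1$ for every directed graph $G$.*

*Proof Sketch.* Make all boxes nearly identical and expand the energy to second order. The volume of box $j$ is evaluated at a temperature that depends on $i$, so the mixed term is not symmetric. Moving the centers suitably turns it into a single product $-u_{ik}v_{jk}$. One further coordinate cancels all terms that depend on only one node. See Appendix A.

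The theorem reproduces the scores themselves. T-Box can therefore also match the F1 score of a vector embedding that fits its graph imperfectly.

**Corollary.** *Every directed graph of maximum in-degree $\Delta$, with or without cycles, has $d_{\rm T}\le2\Delta+2$.*

*Proof.* Number the nodes by integers. Following [2], take $u_i=(1,i,\dots,i^{2\Delta})$ and let $v_j$ list the coefficients of $\frac12-\prod_{(a,j)\in E}(x-a)^2$. Then $r(G)\le2\Delta+1$. ∎

### 3.1 Global Temperatures

For G-Box, $\mathcal E(i,j)-\mathcal E(j,i)$ is a difference of log-volumes. It sums to zero around a cycle, so a directed triangle cannot be represented [17, 18]. Learning the temperatures is thus necessary in Theorem 1. For two large classes of graphs, global temperatures suffice.

**Theorem 2.** *If $G$ is acyclic or symmetric, then $d_{\rm G}(G)\le r(G)+2$.*

The proof is in Appendix B.

## 4 The Capacity of Hard Boxes

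### 4.1 Acyclic Graphs

**Theorem 3.** *Every DAG $G$ of depth $D$ has $d_{\rm Hard}(G)\le r(G)+\lceil\log_2D\rceil+3$. The threshold can be taken to be probability $1/2$.*

*Proof Sketch.* Stagger the boxes by layer, so that the overlap of an earlier box with a later one is a smooth function of the endpoints. Then $r+1$ coordinates produce $u_i\cdot v_j$ at second order, along with unwanted terms. Add one coordinate for each bit of the layer number. For any such pair, only the coordinate of the first differing bit contributes, and it cancels those terms. See Appendix C.

### 4.2 Lower Bounds

The difficult graphs describe nested discs in the plane. For an integer $m$, let $N=m^3$ and
$$\Omega_s=\{x\in\mathbb Z^3:\ |x_0|\le sm,\ |x_1|\le smN,\ |x_2|\le2smN^2\},\qquad Q(z)=z_0z_2-z_1^2 .$$
Define two graphs on $V=\Omega_3$, which has $n=\Theta(m^{12})$ nodes:

- $U_m$ has the edge $(x,y)$ when $Q(y-x)>0$.
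- $P_m$ has the edge $(x,y)$ when $Q(y-x)>0$ and $y_0>x_0$.

Associate with $x$ the disc with center $(\frac{x_0-x_2}2,x_1)$ and radius $\rho-\frac{x_0+x_2}2$, for a large constant $\rho$. Then $(x,y)$ is an edge of $P_m$ exactly when the disc of $y$ lies in the interior of the disc of $x$. So $P_m$ is a transitively closed DAG, its depth is $D=\Theta(m)$, and $U_m$ is its symmetrization.

**Theorem 4.** *We have $r(U_m)\le5$ and $r(P_m)\le6$, while*
$$d_{\rm Hard}(U_m)=\Omega(n^{1/36}),\qquad d_{\rm Hard}(P_m)=\Omega\!\left(\frac{\log D}{\log\log D}\right).$$

Hard boxes do represent every symmetric graph in some dimension [16]. By Theorems 1 and 2, smoothed boxes represent $U_m$ in dimension $6$ or $7$.

*Proof Sketch.* A Fourier estimate shows that a low-dimensional box energy cannot distinguish, on average, directions just inside the cone $Q>0$ from directions just outside it. The energy must therefore be close to $\tau$ near the boundary of the cone. That boundary contains lines, and along one of them we obtain $m$ boxes whose pairwise energies are almost all close to $\tau$.

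A hard box has zero energy with itself, so these boxes form a nearly equilateral set. We show that such a set has $O(d^3)$ members if both directions of each pair are constrained, and $d^{O(d)}$ members if only the forward direction is. See Appendix D.

This also explains the effect of smoothing. A smoothed box has positive energy with itself, so arbitrarily many copies of one box form an equilateral set.

### 4.3 Vectors Do Not Simulate Boxes

**Proposition 5.** *For infinitely many $d$ there is a DAG of depth $2$ with $d_{\rm Hard}\le d$ and $r\ge2^{\Omega(d^{1/3})}$.*

Appendix E derives this from the sign-rank bound of Chattopadhyay and Mande [6]. Hard boxes and vectors are therefore incomparable, while T-Box matches both with at most one extra dimension.

## 5 Related Work

**Box Embeddings.** Vilnis et al. [17] introduced probabilistic boxes. Li et al. [12] and Dasgupta et al. [7] smoothed them to improve training. The capacity theorem of [5] builds on boxicity [16]. Zhang et al. [18] showed that boxes with global temperatures cannot model directed cycles, and added binary codes to overcome this. Theorem 1 shows that per-node temperatures already do so.

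**Vector Embeddings.** Bhattacharjee and Dasgupta [4] related similarity and distance embeddings of directed graphs to sign-rank. Gokhale et al. [8] gave compact vector embeddings of reachability, and Theorems 1–3 transfer such upper bounds to boxes. Agarwal et al. [1] separated multi-vector from single-vector retrieval using sign-rank, a result of the same kind as Proposition 5. Theorem 4 goes in the opposite direction.

**Techniques.** Extracting a product from a second-order Taylor term is a standard device for neural networks [13]. Lemma 7 follows the approach of Hatami, Hosseini and Lovett [10], who used Fourier analysis to construct matrices of constant sign-rank and polynomially small discrepancy. It also uses the factorization norm, as in [14]. Lemma 9 is modeled on the low-rank approximation argument of Alon and Pudlák [3] for equilateral sets in $\ell_1$. The encoding of a comparison by an exponential term appears in [15].

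## 6 Conclusion

Boxes with learned temperatures never need more than one dimension beyond vectors, and can need far fewer. Hard boxes come close to this on DAGs and fail by a polynomial factor on symmetric graphs.

These are statements about capacity. The constructions use small margins, and we do not claim that gradient descent finds them. We have not optimized the exponent $1/36$, and the $\log\log D$ gap between Theorems 3 and 4 remains open.

## References

[1] M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: an exponential separation. arXiv:2608.21494, 2026.

[2] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[3] N. Alon, P. Pudlák. Equilateral sets in $l_p^n$. *Geometric and Functional Analysis*, 2003.

[4] R. Bhattacharjee, S. Dasgupta. What relations are reliably embeddable in Euclidean space? *ALT*, 2020.

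[5] M. Boratko, D. Zhang, N. Monath, L. Vilnis, K. L. Clarkson, A. McCallum. Capacity and bias of learned geometric embeddings for directed graphs. *NeurIPS*, 2021.

[6] A. Chattopadhyay, N. S. Mande. Weights at the bottom matter when the top is heavy. arXiv:1705.02397. See also: A short list of equalities induces large sign rank. *FOCS*, 2018.

[7] S. S. Dasgupta, M. Boratko, D. Zhang, L. Vilnis, X. L. Li, A. McCallum. Improving local identifiability in probabilistic box embeddings. *NeurIPS*, 2020.

[8] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

[9] S. W. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[10] H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.

[11] A. Lai, J. Hockenmaier. Learning to predict denotational probabilities for modeling entailment. *EACL*, 2017.

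[12] X. Li, L. Vilnis, D. Zhang, M. Boratko, A. McCallum. Smoothing the geometry of probabilistic box embeddings. *ICLR*, 2019.

[13] H. W. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 2017.

[14] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.

[15] J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS*, 2013.

[16] F. S. Roberts. On the boxicity and cubicity of a graph. *Recent Progress in Combinatorics*, 1969.

[17] L. Vilnis, X. Li, S. Murty, A. McCallum. Probabilistic embedding of knowledge graphs with box lattice measures. *ACL*, 2018.

[18] D. Zhang, M. Boratko, C. Musco, A. McCallum. Modeling transitivity and cyclicity in directed graphs via binary code box embeddings. *NeurIPS*, 2022.

## A Proof of Theorem 1: Learned Temperatures

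The smoothed overlap can be rewritten as
$$s(i,j)=\frac{\ell_i+\ell_j}2-2t\log2-t\log\cosh\frac{x_i^+-x_j^+}{2t}-t\log\cosh\frac{x_i^--x_j^-}{2t}.\tag{1}$$
The function $g$ is a smooth increasing bijection of $\mathbb R$ with $g'(0)>0$. It satisfies $g(x)=x+o(1)$ as $x\to-\infty$, and $g(x)=\log x+o(1)$ as $x\to+\infty$. Call a function of $(i,j)$ *separable* if it has the form $\alpha_i+\beta_j$.

**One product per coordinate.** Fix a small $t>0$ and put $\ell=2t\log2$. Give node $i$ intersection temperature $t$, volume temperature $1+\varepsilon p_i$, length $\ell+\varepsilon q_i$, and center $\varepsilon c_i$. Write $\bar p=(p_i+p_j)/2$ and $\bar q=(q_i+q_j)/2$. By (1), as $\varepsilon\to0$,
$$\frac{s(i,j)}\nu=\varepsilon\bar q-\varepsilon^2\Big(\bar p\bar q+\frac{(c_i-c_j)^2}{4t}+\frac{(q_i-q_j)^2}{16t}\Big)+O(\varepsilon^3),$$
$$\frac{\ell_j}\nu=\ell+\varepsilon(q_j-\ell\bar p)+\varepsilon^2(\ell\bar p^2-q_j\bar p)+O(\varepsilon^3).$$
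Expand $g$ at $0$ and at $\ell$. With $z_i=(p_i,q_i)^\top$, this gives
$$e(i,j)=\text{separable}+\varepsilon^2\Big(z_i^\top Mz_j-\frac{g'(0)}{2t}c_ic_j\Big)+O(\varepsilon^3),\qquad M=\begin{pmatrix}A&B+C\\C&F\end{pmatrix},$$
where
$$A=\frac{\ell g'(\ell)}2+\frac{\ell^2g''(\ell)}4,\quad B=-\frac{g'(\ell)+\ell g''(\ell)}2,\quad C=\frac{g'(0)}4,\quad F=-\frac{g'(0)}{8t}-\frac{g''(0)}4 .$$
For small enough $t$ we have $A>0$, $B<0$ and $F<0$.

Let $w=(0,\sqrt{\det M/A})^\top$ if $\det M\ge0$, and $w=(\sqrt{\det M/F},0)^\top$ otherwise. In either case $M-ww^\top$ is singular. It is not symmetric, because $B\ne0$. Hence $M-ww^\top=ab^\top$ for linearly independent $a,b\in\mathbb R^2$.

In coordinate $k\le r$, choose $z_i$ with $a\cdot z_i=-u_{ik}$ and $b\cdot z_i=v_{ik}$, and set $c_i=\sqrt{2t/g'(0)}\,(w\cdot z_i)$. These $r$ coordinates have total energy
$$\alpha_i+\beta_j-\varepsilon^2u_i\cdot v_j+O(\varepsilon^3)$$
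for some $\alpha,\beta$ depending on $\varepsilon$. Fix $\varepsilon$ so that all lengths and temperatures are positive and the error is at most $\delta\varepsilon^2/2$.

**Cancelling the separable part.** In the last coordinate, give node $i$ volume temperature $1$, interval $[0,\ell_i]$ and intersection temperature $t_i$, where
$$g(\ell_i)=K+\alpha_i-\beta_i,\qquad t_i=T+\frac{\ell_i/2-\alpha_i}{\log2}.$$
Here $K$ is large enough to make every $\ell_i$ positive. As $T\to\infty$, (1) gives $s(i,j)=\alpha_i+\alpha_j-2T\log2+O(1/T)$. The energy of this coordinate is therefore
$$K+2T\log2-\alpha_i-\beta_j+o(1).$$
For large $T$, the theorem holds with $\kappa=\varepsilon^2$ and $\tau=K+2T\log2$. To represent $G$, take $\delta<\min_{i\ne j}|u_i\cdot v_j|$. ∎

## B Proof of Theorem 2: Global Temperatures

**A symmetric score.** Let $u,v$ represent $G$ in dimension $r$, and write $S(i,j)=u_i\cdot v_j+u_j\cdot v_i$. We first arrange, for suitable numbers $w_j$, that $S(i,j)>w_j$ on edges and $S(i,j)<w_j$ on all other pairs $i\ne j$.

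If $G$ is symmetric, take $w=0$. If $G$ is acyclic, number the nodes topologically. Replace $u_i$ by $K^{-3i}u_i$ and $v_i$ by $K^{-i}v_i$, and put $w_i=K^{-4i}$. For $i<j$, as $K\to\infty$, the quantity $K^{3i+j}S(i,j)$ tends to the original $u_i\cdot v_j$, while $K^{3i+j}w_j\to0$ and $K^{3i+j}w_i\to\infty$. For large $K$, the pair $(i,j)$ is thus decided correctly and $(j,i)$ is rejected.

**The first $r+1$ coordinates.** Set $t=1$ and $\ell=1+2\log2$. Consider intervals $[-\varepsilon\eta_i,\ \ell+\varepsilon\xi_i]$ with $\xi,\eta$ bounded. By (1),
$$s(i,j)=1+\frac\varepsilon2(\xi_i+\eta_i+\xi_j+\eta_j)-\frac{\varepsilon^2}8\big((\xi_i-\xi_j)^2+(\eta_i-\eta_j)^2\big)+O(\varepsilon^4).$$
Consequently, for some numbers $h_i$,
$$-\log s(i,j)=h_i+h_j+\frac{\varepsilon^2}4(\xi_i\eta_j+\eta_i\xi_j)+O(\varepsilon^3).$$

In coordinate $k\le r$, take $\xi_i=-2u_{ik}$ and $\eta_i=2v_{ik}$. In coordinate $r+1$, take $\eta_i=0$ and choose $\xi_i$ so that the product of the $r+1$ lengths of node $i$ is $\ell^{r+1}e^{\varepsilon^2w_i}$. This $\xi_i$ stays bounded as $\varepsilon\to0$.

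As $\nu\to0$, each of these coordinates has energy tending to $\log\ell_j-\log s(i,j)$. For some numbers $H_i$, their total therefore tends to
$$(r+1)\log\ell+H_i+H_j+\varepsilon^2\big(w_j-S(i,j)\big)+O(\varepsilon^3).$$
Fix $\varepsilon$ so that the error is smaller than $\frac12\varepsilon^2|w_j-S(i,j)|$ for all $i\ne j$.

**The last coordinate.** Use the intervals $[0,1+2\nu H_i]$. By (1),
$$s(i,j)/\nu=(1-2\log2)/\nu+H_i+H_j+O(\nu),$$
which tends to $-\infty$ as $\nu\to0$. The energy of this coordinate is
$$-\log\nu+(2\log2-1)/\nu-H_i-H_j+o(1).$$
For small $\nu$, the total energy minus a constant has the sign of $w_j-S(i,j)$. That constant is the threshold. ∎

## C Proof of Theorem 3: Hard Boxes on DAGs

Given integers $\lambda_i$, call $(i,j)$ *forward* if $\lambda_i<\lambda_j$.

**Lemma 6.** *For any $\tau\ge0$, two hard coordinates can give total energy $0$ to every forward pair and more than $\tau$ to every other pair of distinct nodes.*

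*Proof.* Let $V=\{1,\dots,n\}$ and $H>\tau$. Use the intervals $[0,e^{-H(n\lambda_i\pm i)}]$, with one coordinate for each sign. The energies are $H\max\{0,\ n(\lambda_i-\lambda_j)\pm(i-j)\}$. Both vanish on forward pairs. On any other pair, one of them is at least $H$. ∎

Let $\lambda_i\in\{0,\dots,D-1\}$ be the number of edges on a longest path ending at $i$. All edges are forward. By Lemma 6, it suffices to decide the forward pairs with $r+1+\lceil\log_2D\rceil$ coordinates.

**Staggered coordinates.** Put $R=r+1$. Map the vectors $u_i,v_i$ by a linear isometry into the hyperplane of $\mathbb R^R$ with coordinate sum zero. Scale them so that all entries lie in $(-\frac12,\frac12)$. Set
$$A_{ik}=\lambda_i+u_{ik},\qquad B_{ik}=\lambda_i+v_{ik},\qquad I_{ik}=[\varepsilon B_{ik},\ 1+\varepsilon A_{ik}]\qquad(k\le R).$$
For small $\varepsilon>0$ and a forward pair, the overlap in coordinate $k$ is
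$$1+\varepsilon A_{ik}-\varepsilon B_{jk}=(1+\varepsilon A_{ik})(1-\varepsilon B_{jk})+\varepsilon^2A_{ik}B_{jk}.$$
Define
$$\pi_i=\prod_k(1+\varepsilon A_{ik})=1+\varepsilon R\lambda_i+O(\varepsilon^2),\qquad \pi'_j=\prod_k\frac{1-\varepsilon B_{jk}}{|I_{jk}|}=1-\varepsilon R\lambda_j+O(\varepsilon^2).$$
Since $\sum_kA_{ik}B_{jk}=R\lambda_i\lambda_j+u_i\cdot v_j$, these coordinates contribute to $e^{-\mathcal E(i,j)}$ the factor
$$\pi_i\pi'_j\big(1+\varepsilon^2(R\lambda_i\lambda_j+u_i\cdot v_j)+O(\varepsilon^3)\big).\tag{2}$$

**Two templates.** Let
$$S_i=[-1,\ 1/\pi_i],\qquad T_i=[\varepsilon\lambda_i,\ \varepsilon\lambda_i+2(1-\varepsilon\lambda_i)\pi'_i].$$
Their right endpoints are $1-\varepsilon R\lambda_i+O(\varepsilon^2)$ and $2-\varepsilon(2R+1)\lambda_i+O(\varepsilon^2)$. So for small $\varepsilon$, every forward pair has $S_j\subseteq S_i$ and $T_j\subseteq T_i$. Moreover,
$$\frac{|S_i\cap T_j|}{|T_j|}=\frac{1-\varepsilon\lambda_j\pi_i}{2\pi_i\pi'_j(1-\varepsilon\lambda_j)}=\frac{1-\varepsilon^2R\lambda_i\lambda_j+O(\varepsilon^3)}{2\pi_i\pi'_j}.\tag{3}$$

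Every template contains $[\frac14,\frac34]$ and lies in $[-2,3]$. The map $f(x)=\frac12+\frac1{10}(x-\frac12)$ sends $[-2,3]$ onto $[\frac14,\frac34]$. Hence for $p<p'$, the image of any template under the iterate $f^{p'}$ lies inside the image of any template under $f^p$.

**One coordinate per bit.** Write $\lambda_i$ with $\lceil\log_2D\rceil$ bits, most significant first. For bit position $b$, let $p$ be the integer formed by the first $b-1$ bits of $\lambda_i$. Give node $i$ the interval $f^p(S_i)$ if its bit $b$ is $0$, and $f^p(T_i)$ if it is $1$.

Let $(i,j)$ be forward, with first differing bit $b_0$.

- For $b<b_0$, the prefixes and template types agree, so the interval of $j$ lies in that of $i$.
- For $b>b_0$, the prefix of $j$ is larger, so the same containment holds.
- For $b=b_0$, the intervals are $f^p(S_i)$ and $f^p(T_j)$ for a common $p$, and they contribute (3).

Multiplying (2) and (3) gives $e^{-\mathcal E(i,j)}=\frac12\big(1+\varepsilon^2u_i\cdot v_j+O(\varepsilon^3)\big)$. For small $\varepsilon$, the threshold $\tau=\log2$ decides every forward pair correctly. ∎

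## D Proof of Theorem 4: Lower Bounds

### D.1 Vector Dimension

The matrix
$$Q(y-x)-\tfrac12=\big(Q(x)-\tfrac12\big)+Q(y)-x_0y_2-x_2y_0+2x_1y_1$$
has rank at most $5$ and has the signs required for $U_m$. Now subtract the rank-one matrix $K^{x_0-y_0}$, with $K$ large. The signs are unchanged where $y_0>x_0$. The entries become negative where $y_0<x_0$, and they were already negative where $y_0=x_0$. Hence $r(P_m)\le6$.

### D.2 Forcing a Nearly Equilateral Set

Fix a hard box representation of $P_m$ or $U_m$ in dimension $d$. We may assume $d\le m^{1/3}$, since otherwise both bounds hold. By raising the threshold slightly, we may also assume $\tau>0$.

**Lemma 7.** *For all sufficiently large $m$ there are nodes $z_1,\dots,z_m$ such that the pairs $(z_a,z_b)$ are edges and*
$$\sum_{a,b}\Big(1-\frac{\mathcal E(z_a,z_b)}\tau\Big)\le\frac m4 .$$
*Here $(a,b)$ ranges over $a<b$ for $P_m$, and over $a\ne b$ for $U_m$.*

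*Proof.* **Step 1: the clipped energy has small factorization norm.** Let $\gamma_2(A)$ be the infimum of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over factorizations $A(x,y)=\langle a_x,b_y\rangle$. This is a norm, and tensor products show that it is submultiplicative for entrywise products.

Any comparison matrix $\mathbf 1[f(x)\ge h(y)]$ on $V\times V$ has $\gamma_2=O(\log n)$. To see this, replace the at most $2n$ values by their ranks, written in binary. Split the matrix according to the first differing bit, with one more piece for equality. Each piece is an equality test on prefixes, restricted to a set of rows and a set of columns, and so has $\gamma_2\le1$.

For $s\ge0$, put $\delta_y=e^{-s}|I_{yk}|$. Then $e_k(x,y)\le s$ holds exactly when
$$\max I_{xk}\ge\min I_{yk}+\delta_y,\qquad \min I_{xk}\le\max I_{yk}-\delta_y,\qquad |I_{xk}|\ge\delta_y .$$
These are three comparisons, so $\gamma_2(\mathbf 1[e_k\le s])=O(\log^3n)$. Since $\min(e_k,\tau)=\int_0^\tau\mathbf 1[e_k>s]\,ds$, the clipped energy $\bar{\mathcal E}=\sum_k\min(e_k,\tau)$ satisfies
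$$\gamma_2(\bar{\mathcal E})=O(\tau d\log^3m).\tag{4}$$
On edges $\bar{\mathcal E}=\mathcal E\le\tau$. On non-edges between distinct nodes, $\bar{\mathcal E}\ge\tau$.

**Step 2: two indistinguishable random directions.** Choose $\xi,\eta$ independently and uniformly from $\{1,\dots,N\}$, and put
$$v^+=(1,\ \xi,\ \xi^2+\eta),\qquad v^-=(1,\ \xi,\ \xi^2+\eta-N).$$
Then $Q(v^+)>0\ge Q(v^-)$, and $av^\pm\in\Omega_1$ for $1\le a\le m$. Let
$$\varphi(\theta)=\mathbb E\,e^{2\pi i\theta\cdot v^+}-\mathbb E\,e^{2\pi i\theta\cdot v^-}.$$
We claim that $|\varphi(\theta)|=O(N^{-1/2})$ uniformly in $\theta\in\mathbb R^3$. By periodicity, assume $|\theta_2|\le\frac12$. We have
$$|\varphi(\theta)|=\big|\mathbb E\,e^{2\pi i(\theta_1\xi+\theta_2\xi^2)}\big|\cdot\big|\mathbb E\,e^{2\pi i\theta_2\eta}\big|\cdot\big|1-e^{-2\pi iN\theta_2}\big|.$$
This vanishes if $\theta_2=0$. Otherwise put $\omega=N|\theta_2|$.

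Van der Corput's estimate [9, Theorem 2.2], applied to a real quadratic $f$ with $|f''|=\lambda>0$, gives $\big|\sum_{\xi=1}^Ne^{2\pi if(\xi)}\big|=O(N\lambda^{1/2}+\lambda^{-1/2})$ with an absolute constant. So the first factor is $O\big(N^{-1/2}(\omega^{1/2}+\omega^{-1/2})\big)$. The second factor is at most $\min(1,1/(2\omega))$ and the third is at most $\min(2,2\pi\omega)$. Their product is at most $\min(2\pi\omega,1/\omega)$, which proves the claim.

**Step 3: the energy is close to the threshold.** For $1\le a\le m$, define a matrix on $V\times V$ by
$$W_a(x,y)=\frac{\mathbf 1[x\in\Omega_2]}{|\Omega_2|}\Big(\Pr[y-x=av^-]-\Pr[y-x=av^+]\Big).$$
Up to the factor $1/|\Omega_2|$, this is a restriction of a convolution operator on $\ell^2(\mathbb Z^3)$ whose symbol has modulus $|\varphi(a\theta)|$. Its operator norm is therefore $O(N^{-1/2}/|\Omega_2|)$.

Let $x$ be uniform in $\Omega_2$ and independent of $v^\pm$. Then $x+av^\pm\in V$, the pair $(x,x+av^+)$ is an edge, and $(x,x+av^-)$ is a non-edge. Cauchy–Schwarz gives $|\langle W,A\rangle|\le n\|W\|\gamma_2(A)$ for all $n\times n$ matrices. Using (4), $n\le4|\Omega_2|$ and $N=m^3$, we get
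$$\mathbb E\big[\tau-\mathcal E(x,x+av^+)\big]\le\langle W_a,\bar{\mathcal E}\rangle=O(\tau d\,m^{-3/2}\log^3m).\tag{5}$$
For $U_m$, the same argument applied to $\bar{\mathcal E}^\top$ gives (5) for the reversed pairs.

**Step 4: choosing a line.** Now take $x$ uniform in $\Omega_1$ and put $z_a=x+av^+$. Given $v^+$, the node $z_a$ is uniform on a subset of $\Omega_2$ of size $|\Omega_1|\ge|\Omega_2|/8$. Also $z_b=z_a+(b-a)v^+$, and the quantity averaged in (5) is nonnegative. So (5) bounds the expectation for each pair $(z_a,z_b)$, up to a factor $8$.

The expected value of the sum in the lemma is thus $O(d\,m^{1/2}\log^3m)=o(m)$. Some outcome meets the stated bound. ∎

### D.3 Nearly Equilateral Sets of Boxes

**Lemma 8.** *Let $I_1,\dots,I_c$ be intervals with $e(a,b)\le\tau$ for all $a<b$, and let $J=\bigcap_aI_a$. Then $|J|>0$. The increasing affine map taking $J$ to $[-1,1]$ takes $I_c$ to $[-e^\beta,e^\alpha]$ for some $\alpha,\beta\in[0,4\tau]$.*

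*Proof.* We have $J=I_a\cap I_b$ for some $a\le b\le c$. Hence
$$|J|\ge e^{-\tau}|I_b|\ge e^{-\tau}|I_b\cap I_c|\ge e^{-2\tau}|I_c|.$$
Since $J\subseteq I_c$, we have $\alpha,\beta\ge0$. Finally, $2e^{(\alpha+\beta)/2}\le e^\alpha+e^\beta\le2e^{2\tau}$. ∎

**Lemma 9.** *Suppose $m$ boxes in dimension $d$ satisfy $\mathcal E(a,b)\le\tau$ for all $a\ne b$, and $\sum_{a\ne b}(1-\mathcal E(a,b)/\tau)\le m/4$. Then $m\le(27d)^3$.*

*Proof.* Fix a coordinate. Any interval may be listed last in Lemma 8. So after one affine map, the intervals are $[-e^{\beta_a},e^{\alpha_a}]$ with $p_a=(\alpha_a,\beta_a)\in[0,4\tau]^2$. Let $\Phi(\alpha,\beta)=\log(e^\alpha+e^\beta)$, and let $\wedge$ denote the coordinatewise minimum. Then
$$e(a,b)=\Phi(p_b)-\Phi(p_a\wedge p_b).$$

Writing partial derivatives as subscripts, we have
$$\Phi(\alpha,\beta)=\log2+\int_0^\alpha\Phi_1(s,0)\,ds+\int_0^\beta\Phi_2(0,t)\,dt+\int_0^\alpha\!\!\int_0^\beta\Phi_{12}(s,t)\,dt\,ds .$$
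Here $0\le\Phi_1,\Phi_2\le1$ and $\Phi_{12}\le0$, so $\int|\Phi_{12}(s,t)|\,dt\le1$ for every $s$. Thus $\Phi(p)=\log2+\int\mathbf 1[z\le p]\,d\mu(z)$ on $[0,4\tau]^2$, for a signed measure $\mu$ of total variation at most $12\tau$. Let $\chi_z\in\{0,1\}^m$ be the indicator of $\{a:z\le p_a\}$. As an $m\times m$ matrix,
$$e=\mathbf 1w^\top-\int\chi_z\chi_z^\top\,d\mu(z),\qquad w_b=\Phi(p_b)-\log2.\tag{6}$$

Put $q=96d$. Sort the boxes by $\alpha_a$ and cut the list into at most $q$ consecutive groups of size at most $\lceil m/q\rceil$. Do the same for $\beta_a$. The two partitions together define at most $q^2$ cells. A final segment of either list is a union of groups together with at most $m/q$ further boxes. So every $\chi_z$ differs from the indicator of a union of cells in at most $2m/q$ entries.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of all cell indicators from all $d$ coordinates. Then
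$$\operatorname{tr}\Pi\ge m-dq^2,\qquad \Pi\mathbf 1=0,\qquad \|\Pi\chi_z\|^2\le2m/q .$$
Summing (6) over the coordinates gives
$$|\operatorname{tr}(\Pi\mathcal E)|\le d\cdot12\tau\cdot\frac{2m}q=\frac{\tau m}4 .$$

On the other hand, $\mathcal E(a,a)=0$. So $\mathcal E=\tau(\mathbf 1\mathbf 1^\top-\mathrm{Id}-Z)$, where $Z$ has nonnegative entries summing to at most $m/4$. The entries of $\Pi$ lie in $[-1,1]$, and hence
$$-\operatorname{tr}(\Pi\mathcal E)=\tau\big(\operatorname{tr}\Pi+\operatorname{tr}(\Pi Z)\big)\ge\tau\,(m-dq^2-m/4).$$
The two estimates give $m\le2dq^2\le(27d)^3$. ∎

**Lemma 10.** *Suppose $m'$ boxes in dimension $d$ satisfy $\tau/2\le\mathcal E(a,b)\le\tau$ for all $a<b$. Then $m'\le(9d)^{2d}$.*

*Proof.* Fix a coordinate, and write $I_1\cap\dots\cap I_a=[c_a-\rho_a,\ c_a+\rho_a]$. By Lemma 8,
$$I_a=[c_a-\rho_ae^{\beta_a},\ c_a+\rho_ae^{\alpha_a}],\qquad\alpha_a,\beta_a\in[0,4\tau].$$
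The running intersections are nested. So for $a<b$,
$$c_a+\rho_ae^{\alpha_a}=(c_a+\rho_a)+\rho_a(e^{\alpha_a}-1)\ge c_b+\rho_be^{\alpha_a},$$
and similarly on the left. Thus $I_a\supseteq[c_b-\rho_be^{\beta_a},\ c_b+\rho_be^{\alpha_a}]$, which implies
$$e(a,b)\le\max(|\alpha_a-\alpha_b|,\ |\beta_a-\beta_b|).$$
Divide $[0,4\tau]$ into $9d$ equal parts. Color each box by the parts containing its $2d$ numbers $\alpha,\beta$. Two boxes $a<b$ of the same color would have $\mathcal E(a,b)\le4\tau/9<\tau/2$. So all colors are distinct. ∎

### D.4 Completing the Proof

For $U_m$, Lemmas 7 and 9 give $d\ge m^{1/3}/27=\Omega(n^{1/36})$.

For $P_m$, Lemma 7 leaves at most $m/2$ pairs $a<b$ with energy below $\tau/2$. Delete one node from each such pair. At least $m/2$ nodes remain, and Lemma 10 gives $m/2\le(9d)^{2d}$. Since $D=\Theta(m)$, we obtain $d=\Omega(\log D/\log\log D)$. ∎

## E Proof of Proposition 5

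We use the following result of [6]. For infinitely many $s$, there are a finite set $X\subset\mathbb Z^s$ and weights $w_0,\dots,w_s$ such that
$$F(x,y)=w_0+\sum_{k=1}^sw_k\mathbf 1[x_k=y_k]$$
never vanishes on $X\times X$, and every real matrix with the signs of $F$ has rank $2^{\Omega(s^{1/3})}$.

Take a source and a sink for each element of $X$, with an edge from source $x$ to sink $y$ when $F(x,y)<0$. This DAG has $r\ge2^{\Omega(s^{1/3})}$.

For integers $a,b$,
$$\mathbf 1[a=b]=\max(a+1,b)+\max(a-1,b)-2\max(a,b).$$
So $F$ is a constant plus $3s$ terms of the form $\pm\max(f(x),h(y))$. Fix a large $K$ and use one coordinate for each term.

- For a positive term, give the source $[0,e^{-Kf}]$ and the sink $[0,e^{-Kh}]$. The energy is $K\max(f,h)-Kh$.
- For a negative term, give the source $[-H,e^{Kf}]$ and the sink $[-e^{Kh},H-e^{Kh}]$, where $H$ exceeds every $e^{Kf}+e^{Kh}$. The energy is $\log H-\log(e^{Kf}+e^{Kh})$, which is within $\log2$ of $\log H-K\max(f,h)$.

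Let $h^*(y)$ be the sum of the functions $h$ over the positive terms, and choose $c$ with $h^*+c\ge0$. In one more coordinate, give each source $[0,1]$ and sink $y$ the interval $[0,e^{K(h^*(y)+c)}]$.

The total energy from source $x$ to sink $y$ is now a constant plus $KF(x,y)$, with error at most $3s\log2$. For large $K$, thresholding at that constant decides these pairs correctly. Lemma 6 rejects all other pairs with two more coordinates. Hence $d_{\rm Hard}\le3s+3$. ∎
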